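\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\kh}{\widehat{\kappa}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\arccosh}{arccosh}

\title{A sharp factor-two limit on the Tucker compression of\\
radial covariance kernels on a single box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be gained by compressing the Chebyshev interpolant of a kernel in the Tucker format when the sources and targets occupy the same box. For every continuous, positive definite, radial kernel in dimension $D\ge2$, the uncompressed interpolant with $2r$ nodes per variable has error at most $CD$ times that of any Tucker approximation of multirank $(r,\dots,r)$. Here the error is the nuclear norm for the Chebyshev measure, and the constant $C$ is independent of the kernel, the length scales and the rank. In the maximum norm, the best polynomial of the same degree satisfies the same bound with an additional factor $1+\sqrt r$, which is necessary up to a logarithm. For mixtures of Gaussians on a cube, including the Mat\'ern kernels, we obtain analogous bounds, with constants depending on $D$, against all approximations of rank less than $\binom{r+D}{D}$. Both results become false if the ranks are increased by one, and neither extends to well-separated boxes.
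\end{abstract}

\section{Introduction}
Kernel matrices are dense, and a standard way to make them tractable is to replace the kernel $\kappa(\x,\y)$, where $\x,\y\in\R^D$, by a short sum of separable functions. In the black-box fast multipole method of Fong and Darve~\cite{fong}, this sum is a Chebyshev interpolant. With $n$ nodes in each variable, it is determined by a tensor of $n^{2D}$ kernel values. Saibaba, Minster and Kilmer~\cite{smk} compress that tensor in the Tucker format, and obtain approximations of the form
\begin{equation}\label{eq:tucker}
\kappa(\x,\y)\approx\sum_{\mathbf{i},\mathbf{k}\in\{1,\dots,r\}^D} g_{\mathbf{i},\mathbf{k}}\prod_{j=1}^D u^{(j)}_{i_j}(x_j)\,v^{(j)}_{k_j}(y_j).
\end{equation}
They consider well-separated boxes of sources and targets and also, for Gaussian processes, global approximations on a single box~\cite[Section 5.3]{smk}. The savings in storage and kernel evaluations rest on $r$ being much smaller than $n$. However, $n$ is chosen by the user, and the relevant competitor is the smallest interpolant of comparable accuracy. The goal of this paper is to find how large the ratio $n/r$ can then be in the Gaussian process setting, regardless of the compression algorithm.

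For general functions there is no limit. Dolgov, Kressner and Str\"ossner~\cite[Section 2.5]{dks} give a family for which the required degree grows algebraically while the multirank grows logarithmically, and their argument is the motivation offered in~\cite{smk}. Other upper bounds on the ranks of tensors and radial kernels can be found in~\cite{shi,wang}, and a tensor train version of the method is developed in~\cite{khan}. On the other hand, Trefethen~\cite{tref} has argued that the success of low-rank compression depends on alignment with the coordinate axes. We show that for radial covariance kernels the ratio is at most two, up to a fixed factor in the error.

The closest earlier results that we know of concern eigenvalues. Widom~\cite{widom} found their asymptotics for a fixed kernel with a regularly decaying spectral density; see~\cite{janz} for recent lower bounds under decay assumptions. In the flat limit, where the index is fixed and the length scale tends to infinity, the eigenvalues for a smooth kernel form groups indexed by polynomial degree~\cite{wathen,flat}. The numbers $2r$ and $\binom{r+D}{D}$ can be guessed from that limit. Our contribution is to show that they remain valid for all ranks and length scales simultaneously, with no smoothness or decay assumption. The main step is an eigenvalue bound for the kernel $J_0(c(x-y))$. Nonasymptotic lower bounds for the related sinc kernel are collected in~\cite[Section 2.2]{bjk}; see also~\cite{bk}. They lose factors that are not bounded uniformly in the index and bandwidth, whereas our comparison can afford only a constant.

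\paragraph{Contributions and Contents.} Throughout, $D\ge2$ and the kernel is continuous, positive definite and radial. Our results are as follows.
\begin{enumerate}
\item On any box, the Chebyshev interpolant with $2r$ nodes is within a factor $CD$ of every approximation~\eqref{eq:tucker}, in the nuclear norm for the Chebyshev measure. In the maximum norm, the best polynomial of that degree is within a factor $CD(1+\sqrt r)$ (Theorem~\ref{thm:tucker}).
\item For mixtures of Gaussians on a cube with a common length scale, we prove analogous bounds against every approximation of rank less than $\binom{r+D}{D}$, whether or not it has tensor structure. The constants depend only on $D$ (Theorem~\ref{thm:rank}).
\item We show that both rank thresholds are exact for every $r$, and that the square root in the maximum norm is necessary up to a logarithm. We also show that no such result holds for $D=1$, for general stationary kernels, or for well-separated boxes.
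\end{enumerate}
Section~\ref{sec:back} fixes the notation. Section~\ref{sec:tucker} contains the bound for the Tucker format, Section~\ref{sec:rank} the application to general low-rank approximations, and Section~\ref{sec:ex} the examples. The eigenvalue bound is proved in Appendix~\ref{sec:app}.

\section{Background}\label{sec:back}
In this section, we describe the kernels, the two kinds of approximation to be compared, and the error measures. We write $J_k$ and $I_k$ for the Bessel and modified Bessel functions, and $T_k$ for the Chebyshev polynomials.

\subsection{Radial covariance kernels}
After an affine change of each variable, the box is $[-1,1]^D$. By a \emph{radial covariance kernel} we mean a kernel
\[
\kappa(\x,\y)=\varphi(\|\mathbf{H}(\x-\y)\|_2),\qquad \mathbf{H}=\mathrm{diag}(h_1,\dots,h_D),\quad h_j>0,
\]
that is positive semidefinite on $\R^D$, with $\varphi$ continuous and normalized by $\varphi(0)=1$. The numbers $h_j$ account for the side lengths and the length scales.

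Let $e_{\bw}(\x)=e^{i\bw\cdot\x}$. By Bochner's theorem,
\begin{equation}\label{eq:bochner}
\kappa(\x,\y)=\E\, e_{\bw}(\x)\overline{e_{\bw}(\y)},
\end{equation}
where $\mathbf{H}^{-1}\bw$ is a rotation invariant random vector. Since $D\ge2$, we may use polar coordinates in a plane containing the $j$th axis. This shows that $\omega_j$ has the law of $c_j\cos\theta$, where $c_j\ge0$ is random and $\theta$ is independent of $c_j$ and uniform on $[0,\pi]$. In particular, the restriction of $\kappa$ to the $j$th axis has Schoenberg's representation~\cite{schoenberg}
\begin{equation}\label{eq:axis}
\kappa^{(j)}(x,y):=\varphi(h_j|x-y|)=\E\,J_0(c_j(x-y)).
\end{equation}

\subsection{Chebyshev interpolation and low-rank approximation}
For $\bn=(n_1,\dots,n_D)$, let $\kappa_{\bn}$ be the tensor product interpolant of $\kappa$ at $n_j$ Chebyshev nodes of the first kind in each of $x_j$ and $y_j$. Let $E_{\bn}(\kappa)$ be the distance in the maximum norm from $\kappa$ to the polynomials of degree less than $n_j$ in each of $x_j$ and $y_j$. The standard bound on the Lebesgue constants gives
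\begin{equation}\label{eq:lebesgue}
E_{\bn}(\kappa)\le\|\kappa-\kappa_{\bn}\|_{\max}\le\Big(1+\prod_{j=1}^D\big(1+\tfrac2\pi\log n_j\big)^2\Big)E_{\bn}(\kappa).
\end{equation}
When all the $n_j$ equal $n$, we write $\kappa_n$ and $E_n$.

A kernel has \emph{rank at most $R$} if it is a sum of $R$ products $u(\x)v(\y)$. It has \emph{multirank at most} $\br=(r_1,\dots,r_D)$ if it has the form
\begin{equation}\label{eq:multirank}
\kh(\x,\y)=\sum_{i_1=1}^{r_1}\cdots\sum_{i_D=1}^{r_D}u^{(1)}_{i_1}(x_1)\cdots u^{(D)}_{i_D}(x_D)\,v_{i_1,\dots,i_D}(\y).
\end{equation}
All factors are continuous and may be complex. We impose no structure in $\y$, so~\eqref{eq:multirank} includes~\eqref{eq:tucker}. It therefore includes the output of all three methods in~\cite{smk}, for any number of nodes, if the oversampling is counted in the rank.

\subsection{Error measures}
Let $dw(x)=dx/(\pi\sqrt{1-x^2})$ be the Chebyshev probability measure on $[-1,1]$. Unless stated otherwise, $L^2$ norms $\|\cdot\|$ refer to $w$ or its products. A kernel $g$ defines an integral operator $G$ on $L^2$, and $\|g\|_*$ is the sum of the singular values of $G$. The kernel experiments in~\cite{smk} report errors in the maximum norm and in the trace. We use the nuclear norm in place of the latter, because any trace can be matched by rescaling.

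For a continuous positive semidefinite $g$, let $\tau_R(g)$ be the sum of all but the $R$ largest eigenvalues of $G$. Equivalently,
\begin{equation}\label{eq:kyfan}
\tau_R(g)=\min\{\tr((I-P)G): P \text{ is an orthogonal projector of rank at most } R\}.
\end{equation}
As a minimum of linear functions, $\tau_R$ is concave. Lower bounds on $\tau_R$ may therefore be averaged over a mixture of kernels. The use of such tails to bound approximation errors from below goes back to Ismagilov~\cite{ismagilov}. We need the following form.

\begin{lemma}\label{lem:tail}
Let $g$ be a continuous positive semidefinite kernel on $[-1,1]^d$, and let $\widehat g$ have rank at most $R$. Then
\[
\tau_R(g)\le\|g-\widehat g\|_*,\qquad \tau_R(g)\le(1+\sqrt R)\,\|g-\widehat g\|_{\max}.
\]
\end{lemma}
\begin{proof}
Let $P$ project onto the range of $\widehat G$. Then $\tau_R(g)\le\tr((I-P)(G-\widehat G))$, which gives the first bound. For the second, $\tr(G-\widehat G)$ is the integral of $g-\widehat g$ over the diagonal by Mercer's theorem, and $|\tr(P(G-\widehat G))|\le\sqrt R\,\|g-\widehat g\|$ by the Cauchy--Schwarz inequality.
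\end{proof}

\section{A lower bound for Tucker approximation}\label{sec:tucker}
In this section, we state the main result, discuss its meaning, and reduce its proof to an inequality for a one-parameter family of kernels. We set $C_0=2400$.

\subsection{Main result}
\begin{theorem}\label{thm:tucker}
Let $\kappa$ be a radial covariance kernel on $[-1,1]^D$, where $D\ge2$. Let $\kh$ have multirank at most $\br$, where $r_j\ge1$, and put $r=\max_jr_j$. Then
\begin{align}
\|\kappa-\kappa_{2\br}\|_*&\le 8C_0D\,\|\kappa-\kh\|_*,\label{eq:main1}\\
E_{2\br}(\kappa)&\le 8C_0D\,(1+\sqrt r)\,\|\kappa-\kh\|_{\max}.\label{eq:main2}
\end{align}
\end{theorem}

The theorem applies to each kernel individually. Suppose that some algorithm reaches the nuclear norm error $\varepsilon$ with a core of $r^{2D}$ entries. Then plain interpolation reaches the error $8C_0D\varepsilon$ with $4^Dr^{2D}$ entries and as many kernel evaluations. In this sense the saving is at most $2$ per mode and $4^D$ in the core. Such a saving may well be worthwhile, but it cannot grow as the tolerance decreases or as the kernel and length scales vary. By~\eqref{eq:lebesgue}, the bound~\eqref{eq:main2} also holds for the interpolant, up to logarithmic factors.

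The proof compares both sides with one explicit quantity. For an integer $r\ge1$ and $c\ge0$, define
\[
\gamma_r(c)=\begin{cases}\sum_{|k|\ge r}J_k(c/2)^2,& c\le 2r,\\ 1,& c>2r.\end{cases}
\]
Since $\sum_{k\in\mathbb{Z}}J_k^2=1$, we have $\gamma_r\le1$.

\subsection{Error of polynomial approximation}
\begin{lemma}\label{lem:upper}
Both $\|\kappa-\kappa_{2\br}\|_*$ and $E_{2\br}(\kappa)$ are at most $8\sum_{j=1}^D\E\,\gamma_{r_j}(c_j)$.
\end{lemma}
\begin{proof}
Let $\epsilon_n(\omega)\le1$ be the error of the best uniform approximation of $e^{i\omega x}$ on $[-1,1]$ by polynomials of degree less than $n$. We first show that
\begin{equation}\label{eq:average}
\frac1\pi\int_0^\pi\epsilon_{2r}(c\cos\theta)\,d\theta\le2\gamma_r(c).
\end{equation}
Only the case $c\le2r$ needs an argument. The functions $J_k$ and $J_k'$ are positive on $(0,k]$~\cite[\S15.3]{watson}. The identity $J_k(\omega)=J_{k+1}'(\omega)+(k+1)J_{k+1}(\omega)/\omega$ then gives $0\le J_{k+1}\le J_k$ on $[0,k]$. Truncating the expansion $e^{i\omega x}=J_0(\omega)+2\sum_{k\ge1}i^kJ_k(\omega)T_k(x)$, we obtain
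\[
\epsilon_{2r}(\omega)\le2\sum_{k\ge2r}|J_k(\omega)|\le4\sum_{k\ge r}J_{2k}(\omega),\qquad|\omega|\le2r.
\]
Now~\eqref{eq:average} follows from Neumann's formula $\pi^{-1}\int_0^\pi J_{2k}(c\cos\theta)\,d\theta=J_k(c/2)^2$~\cite[\S2.6]{watson}.

Write $\delta_j=\epsilon_{2r_j}(\omega_j)$. By~\eqref{eq:average}, it is enough to bound both errors by $4\sum_j\E\,\delta_j$.

Gauss--Chebyshev quadrature shows that the $L^2$ norm of a Chebyshev interpolant is the root mean square of its data. Hence the interpolant $p_j$ of $e^{i\omega_jx}$ at $2r_j$ nodes has norm one. Applying the same fact to the difference between $p_j$ and the best approximation gives $\|e^{i\omega_jx}-p_j\|\le2\delta_j$. Put $p_{\bw}(\x)=\prod_jp_j(x_j)$. Changing one factor at a time, we find $\|e_{\bw}-p_{\bw}\|\le2\sum_j\delta_j$. By~\eqref{eq:bochner}, $\kappa_{2\br}(\x,\y)=\E\,p_{\bw}(\x)\overline{p_{\bw}(\y)}$, and so
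\[
\|\kappa-\kappa_{2\br}\|_*\le\E\,\|e_{\bw}e_{\bw}^*-p_{\bw}p_{\bw}^*\|_*\le2\,\E\,\|e_{\bw}-p_{\bw}\|\le4\sum_j\E\,\delta_j.
\]

For the maximum norm, take instead $p_j$ to be the best approximation divided by $1+\delta_j$. It depends continuously on $\omega_j$, is bounded by one, and is uniformly within $2\delta_j$ of $e^{i\omega_jx}$. Changing the $2D$ factors one at a time shows that the polynomial $\E\,p_{\bw}(\x)\overline{p_{\bw}(\y)}$ is uniformly within $4\sum_j\E\,\delta_j$ of $\kappa$.
\end{proof}

\subsection{Error of Tucker approximation}
The matching lower bound is the main technical step. Its proof is in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:key}
For every integer $r\ge1$ and every $c\ge0$, the kernel $g_c(x,y)=J_0(c(x-y))$ on $[-1,1]$ satisfies $\tau_r(g_c)\ge\gamma_r(c)/C_0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tucker}]
By~\eqref{eq:axis}, concavity and Proposition~\ref{prop:key},
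\begin{equation}\label{eq:mix}
\E\,\gamma_{r_j}(c_j)\le C_0\,\tau_{r_j}(\kappa^{(j)}).
\end{equation}
Let $P_j$ be the orthogonal projector onto the span of the functions $u^{(j)}_i$ in~\eqref{eq:multirank}, and let $\Pi_j$ apply $P_j$ in the variable $x_j$. Denote the operators of $\kappa$, $\kh$ and $\kappa^{(j)}$ by $K$, $\widehat K$ and $K^{(j)}$. Since $(I-\Pi_j)\widehat K=0$,
\begin{align*}
\|\kappa-\kh\|_*\ge\tr((I-\Pi_j)K)&=\E\,\|(I-P_j)e^{i\omega_jx}\|^2\\
&=\tr((I-P_j)K^{(j)})\ge\tau_{r_j}(\kappa^{(j)}).
\end{align*}
Next, set all variables other than $x_j$ and $y_j$ to zero. Then $\kappa$ becomes $\kappa^{(j)}$, and $\kh$ becomes a kernel of rank at most $r_j$. Lemma~\ref{lem:tail} gives $\tau_{r_j}(\kappa^{(j)})\le(1+\sqrt r)\|\kappa-\kh\|_{\max}$. Combining each of these two bounds with~\eqref{eq:mix} and Lemma~\ref{lem:upper} completes the proof.
\end{proof}

The proof gives two further facts. If $\widehat K=\Pi K\Pi$ with $\Pi=\Pi_1\cdots\Pi_D$, as in a symmetric higher-order SVD, then $\tr K-\tr\widehat K\ge\tr((I-\Pi_j)K)$. In that case the right side of~\eqref{eq:main1} may use the trace error itself. If instead $\kappa-\kh$ is positive semidefinite, as for a Nystr\"om approximation, then $\|\kappa-\kh\|_*\le\|\kappa-\kh\|_{\max}$, and the factor $1+\sqrt r$ in~\eqref{eq:main2} can be dropped.

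\section{Application: general low-rank approximations}\label{sec:rank}
In~\cite[Section 4.2]{smk}, the Tucker approximation is compressed again by a truncated SVD. In this section, we bound what any such step can achieve. We call $\kappa$ a \emph{Gaussian mixture} if $\kappa(\x,\y)=\E\,e^{-b\|\x-\y\|_2^2}$ for a random variable $b\ge0$. When $h_1=\dots=h_D$, this holds for every profile $\varphi$ that is positive definite in all dimensions~\cite{schoenberg}. Examples are the Gaussian, Mat\'ern and inverse multiquadric kernels.

\begin{theorem}\label{thm:rank}
Let $\kappa$ be a Gaussian mixture on $[-1,1]^D$, where $D\ge2$. Let $r\ge1$, and let $\kh$ have rank at most $R<\binom{r+D}{D}$. Then, with $C_D=16DC_0^D$,
\[
\|\kappa-\kappa_{2r}\|_*\le C_D\|\kappa-\kh\|_*,\qquad E_{2r}(\kappa)\le C_D(1+\sqrt R)\|\kappa-\kh\|_{\max}.
\]
\end{theorem}

The interpolant $\kappa_{2r}$ has rank at most $(2r)^D$, and $\binom{r+D}{D}-1\ge r^D/D!$. Thus, up to the factor $C_D$ in the nuclear norm error, no method reduces the rank of the Chebyshev approximation by more than the factor $2^DD!$.

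\begin{proof}
First let $\kappa=e^{-b\|\x-\y\|_2^2}$ with a fixed $b>0$. Then $\bw$ is normal with covariance $2bI$, and every $c_j$ has the law $\mathbb{P}(c>t)=e^{-t^2/(4b)}$. Put $\Gamma_k=\E\,\gamma_k(c)$. We will show that
\begin{equation}\label{eq:gauss}
\Gamma_r\le2C_0^D\,\tau_R(\kappa).
\end{equation}

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues for $\kappa^{(1)}$, which sum to one. The eigenvalues for $\kappa$ are the products $\lambda_{\alpha_1}\cdots\lambda_{\alpha_D}$. Select the multi-indices of the $R$ largest products, breaking ties in favor of smaller $|\ba|=\sum_j\alpha_j$. The selected set is closed under decreasing a coordinate. There are $\binom{r+D}{D}$ multi-indices with $|\ba|\le r$, so the set omits some $\ba$ with $|\ba|=r$, together with every multi-index that dominates it. Summing over these and using~\eqref{eq:mix}, we get
\begin{equation}\label{eq:product}
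\tau_R(\kappa)\ge\prod_{j:\,\alpha_j\ge1}\tau_{\alpha_j}(\kappa^{(1)})\ge C_0^{-D}\prod_{j:\,\alpha_j\ge1}\Gamma_{\alpha_j}.
\end{equation}

By Weber's integral~\cite[\S13.31]{watson}, $\pi_l:=\E\,J_l(c/2)^2=e^{-b/2}I_l(b/2)$. With $\beta_k=\sum_{|l|\ge k}\pi_l$, the definition of $\gamma_k$ gives
\[
\max\{\beta_k,e^{-k^2/b}\}\le\Gamma_k\le\beta_k+e^{-k^2/b}.
\]
The sequence $(\pi_l)_{l\in\mathbb{Z}}$ is the law of the difference of two independent Poisson variables of mean $b/4$. It is symmetric, and it is log-concave because convolution preserves log-concavity. For its tails $S_k=\sum_{l\ge k}\pi_l$, it follows that $S_k/\pi_k$ is nonincreasing, and hence so is $S_{k+1}/S_k=1-\pi_k/S_k$. Since $S_0\ge1/2$, we obtain
\[
\beta_{k+l}=2S_{k+l}\le2S_kS_l/S_0\le\beta_k\beta_l,\qquad k,l\ge1.
\]
Also $\sum_j\alpha_j^2\le r^2$. The last product in~\eqref{eq:product} is therefore at least $\max\{\beta_r,e^{-r^2/b}\}\ge\Gamma_r/2$, which proves~\eqref{eq:gauss}.

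For $b=0$ the left side of~\eqref{eq:gauss} vanishes. By concavity of $\tau_R$, we may average~\eqref{eq:gauss} over $b$, so it holds for every Gaussian mixture. Lemmas~\ref{lem:upper} and~\ref{lem:tail} now give the theorem.
\end{proof}

\section{Examples}\label{sec:ex}
We give three sets of examples. The first shows that the rank thresholds are exact, the second concerns the square roots in the maximum norm, and the third shows the role of the hypotheses.

\subsection{The rank thresholds are exact}
Let $\kappa=e^{-b\|\x-\y\|_2^2}$, and consider the expansion used in the improved fast Gauss transform~\cite{yang},
\[
\kh(\x,\y)=e^{-b\|\x\|_2^2}e^{-b\|\y\|_2^2}\sum_{k=0}^{r}\frac{(2b\,\x\cdot\y)^k}{k!}.
\]
It has the form~\eqref{eq:tucker} with $r+1$ functions per variable, and rank at most $\binom{r+D}{D}$.

\begin{proposition}\label{prop:sharp}
For fixed $r\ge1$ and $D$, both $\|\kappa-\kappa_{2r}\|_*/\|\kappa-\kh\|_*$ and $E_{2r}(\kappa)/\|\kappa-\kh\|_{\max}$ tend to infinity as $b\to0$. For fixed $b>0$ and $D$, the inequality $E_n(\kappa)\le\|\kappa-\kh\|_{\max}$ requires $n\ge(2-o(1))r$ as $r\to\infty$.
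\end{proposition}
\begin{proof}
The kernel $\kappa-\kh$ is positive semidefinite. Its diagonal is $e^{-t}\sum_{k>r}t^k/k!$, where $t=2b\|\x\|_2^2\le2bD$. Both of its norms are therefore at most $(2bD)^{r+1}/(r+1)!$.

Integration against $T_{2r}(x_1)$ in all $2D$ variables is a functional of norm at most one for both norms. It annihilates polynomials of degree less than $2r$ in $x_1$. Expanding in powers of $b$ shows that its value at $\kappa$ is $(-b/4)^r/r!+O(b^{r+1})$. This proves the first claim.

For the second, set $\y=0$ and $x_2=\dots=x_D=0$, and let $l=\lceil n/2\rceil$. Then
\[
E_n(\kappa)\ge\Big|\int e^{-bx^2}T_{2l}(x)\,dw(x)\Big|=e^{-b/2}I_l(b/2)\ge e^{-b/2}\frac{(b/4)^l}{l!},
\]
and Stirling's formula forces $l\ge(1-o(1))r$.
\end{proof}

So increasing the ranks by one invalidates Theorems~\ref{thm:tucker} and~\ref{thm:rank}, even if the constants may depend on $r$ and $D$. Moreover, a single fixed kernel attains the factor two asymptotically.

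\subsection{The square roots are necessary}
Take the Gaussian with $b=200r^2$. We claim that $E_{2r}(\kappa)\ge1/4$. Otherwise, some real polynomial $p$ of degree less than $2r$ is within $1/4$ of $e^{-bx^2}$ on $[-1,1]$. By Bernstein's inequality, the derivative of $p(\sin\theta)$ is at most $5r/2$ in modulus. At $\theta=1/(10r)$ this gives $p(\sin\theta)\ge1/2$, whereas $e^{-b\sin^2\theta}<1/4$, a contradiction.

Now approximate the same Gaussian in dimension $d$ by the mean of $M$ independent samples of~\eqref{eq:bochner}, following Rahimi and Recht~\cite{rr}. The error is a function of $\x-\y\in[-2,2]^d$. By Markov's inequality, its Lipschitz constant is at most $80r\sqrt d$ with probability at least $1/2$. Hoeffding's inequality and a union bound on a grid of spacing $1/(rM)$ then show that some sample has maximum error $O(\sqrt{\log(2rM)/M})$, for fixed $d$.

Taking $d=1$ and $M=r$, and multiplying $D$ copies, we obtain multirank at most $(r,\dots,r)$ and error $O(\sqrt{\log(2r)/r})$. Taking $d=D$ and $M=R=\binom{r+D}{D}-1$, we obtain rank at most $R$ and error $O(\sqrt{\log(2R)/R})$. For fixed $D$, the factors $\sqrt r$ and $\sqrt R$ in the two theorems are thus optimal up to the square root of a logarithm.

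\subsection{The role of the hypotheses}
\paragraph{Dimension and radial symmetry} The positive semidefinite kernel $\cos(x_1-y_1)$ has multirank at most $(2,1,\dots,1)$ and is not a polynomial. It is radial if $D=1$, and it is stationary for every $D$. Theorem~\ref{thm:tucker} therefore extends to neither class.

\paragraph{Well-separated boxes} Let $\x\in[0,1]^D$ and $\y\in[-2,-1]^D$, so that the boxes are strongly admissible with parameter one. Write $y_j=-1-v_j$. The Gaussian, divided by its maximum on these boxes, is
\[
f(\x)f(\mathbf{v})\,e^{-2b\,\x\cdot\mathbf{v}},\qquad f(\x)=\prod_{j=1}^De^{-b(x_j^2+2x_j)}.
\]
Dropping the last factor leaves a kernel of multirank $(1,\dots,1)$. The error is at most $2b\sum_jx_jv_je^{-2b(x_j+v_j)}\le D/(2e^2b)$. As $b\to\infty$, the normalized kernel tends pointwise to the indicator function of one corner. By compactness, the uniform error of polynomials of any fixed degree then has lower limit at least $1/2$. For separated boxes, the gain from compression is therefore unbounded.

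\section{Conclusions and future work}
For a radial covariance kernel on a single box in dimension $D\ge2$, doubling the number of Chebyshev nodes matches any Tucker approximation, up to a factor $O(D)$ in the nuclear norm for the Chebyshev measure. The factor two is sharp. In this setting, no choice of sketch or factor matrices gives savings that grow with the accuracy, while for separated boxes there is no such limit.

Our constants are large and have not been optimized. The theorems describe how the savings scale, and they do not predict errors at modest accuracy. It would be useful to find the best constant in Proposition~\ref{prop:key}, and to decide whether $C_D$ must grow exponentially. We have also left open the corresponding questions for the Frobenius norm and for conditionally positive definite kernels such as the thin-plate spline.

\appendix
\section{Proof of Proposition~\ref{prop:key}}\label{sec:app}
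Since $\gamma_r(0)=0$, we assume $c>0$. The operator with kernel $g_c$ is $FF^*$, where
\[
(Ff)(x)=\int e^{icxy}f(y)\,dw(y).
\]
After disposing of large $c$, we use a differential operator that commutes with $F$, in the manner of Slepian and Pollak~\cite{slepian}. Each eigenvalue of $F$ is then bounded through the growth of its eigenfunction away from $[-1,1]$.

\paragraph{Step 1: Large $c$.} The number $\tau_r(g_c)$ is the squared $L^2$ distance from $e^{icxy}$ to the kernels of rank at most $r$. The density of $w$ is at least $1/\pi$. For Lebesgue measure on $[-1,1]$, the operator with kernel $e^{icxy}$ has squared Hilbert--Schmidt norm $4$, and squared operator norm at most $2\pi/c$ by Plancherel's theorem. Hence, if $c\ge\sqrt3\,r$,
\[
\tau_r(g_c)\ge\pi^{-2}(4-2\pi r/c)>1/27\ge\gamma_r(c)/27.
\]
From now on $c\le\sqrt3\,r$, and we write
\[
z=c/2,\qquad q=z^2,\qquad\sigma=q/r^2\le3/4.
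\]

\paragraph{Step 2: The Bessel tail.} For $\nu\ge z$, define
\begin{equation}\label{eq:eta}
\eta(\nu)=\nu\arccosh(\nu/z)-\sqrt{\nu^2-z^2}=\int_z^\nu\sqrt{\nu^2-t^2}\,\frac{dt}{t},
\end{equation}
so that $\eta'(\nu)=\arccosh(\nu/z)$. Let $\alpha=\arccosh(r/z)$ and $X=z\sinh\alpha=\sqrt{r^2-z^2}$. Then $e^{\alpha}\ge\sqrt3$ and $X\ge r/2$. Apply Cauchy's formula on the circle $|t|=e^\alpha$ to $e^{z(t-1/t)/2}=\sum_kJ_k(z)t^k$, and use $\cos\theta\le1-2\theta^2/\pi^2$. This gives
\[
|J_k(z)|\le\frac{e^{-k\alpha}}{2\pi}\int_{-\pi}^{\pi}e^{X\cos\theta}\,d\theta\le\sqrt{\frac{\pi}{8X}}\,e^{X-k\alpha}\le\frac{e^{-\eta(r)}}{\sqrt r}\,e^{-(k-r)\alpha}.
\]
Summing over $k\ge r$ and doubling, we get $\gamma_r(c)\le3e^{-2\eta(r)}/r$. It is now enough to find $r+1$ eigenvalues of $FF^*$ that are at least $e^{-2\eta(r)}/(800r)$, since $\tau_r(g_c)$ is at least the smallest of them.

\paragraph{Step 3: Mathieu functions.} Consider the Sturm--Liouville problem
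\begin{equation}\label{eq:mathieu}
\Theta''+(a-2q\cos2\theta)\Theta=0,\qquad\Theta'(0)=\Theta'(\pi)=0.
\end{equation}
Its eigenvalues $a_0<a_1<\cdots$ are simple, and its eigenfunctions form an orthogonal basis. The eigenfunction $\Theta_k$ has $k$ zeros in $(0,\pi)$, and is even or odd about $\pi/2$. We normalize it by $\Theta_k(0)=1$ and write $\Theta_k(\theta)=\psi_k(\cos\theta)$.

The operators $\partial_\theta^2-2q\cos2\theta$ and $\partial_\zeta^2-2q\cos2\zeta$ give the same result when applied to $e^{ic\cos\theta\cos\zeta}$, and this kernel satisfies the boundary conditions in both variables. Integration by parts therefore gives the classical integral equation (see~\cite[Chapter XIX]{ww})
\begin{equation}\label{eq:inteq}
\mu_k\psi_k(x)=\int e^{icxy}\psi_k(y)\,dw(y)
\end{equation}
for some $\mu_k$. We have $\mu_k\ne0$, because the Fourier transform of a nonzero compactly supported measure cannot vanish on an interval. Thus~\eqref{eq:inteq} extends $\psi_k$ to an entire function of exponential type at most $c$ that is real on $\R$, and the differential equation holds for all complex $\theta$. The eigenvalues of $FF^*$ are the numbers $|\mu_k|^2$. We fix $k\le r$, drop the subscript, and show that
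\begin{equation}\label{eq:goal}
|\mu|^{-2}\le800\,r\,e^{2\eta(r)}.
\end{equation}

\paragraph{Step 4: The case $a\le2q$.} The function $y(u)=\psi(\cosh u)$ satisfies $y''+Wy=0$, where $W=2q\cosh2u-a$ is positive and increasing for $u>0$. The quantity $y^2+y'^2/W$ has derivative $-W'y'^2/W^2\le0$. It tends to $1$ as $u\to0$; if $a=2q$, this is because $y'=O(u^3)$. Hence $|\psi|\le1$ on $[1,\infty)$, and by parity on $(-\infty,-1]$. So $M=\sup_{\R}|\psi|$ is attained at some $x_0\in[-1,1]$. In this step we may change the sign of $\psi$, and we assume $\psi(x_0)=M$.

Bernstein's inequality~\cite[Theorem 11.1.2]{boas} states that $\sup_\R|f'|\le c\sup_\R|f|$ for entire $f$ of exponential type at most $c$. It gives $|\psi''|\le c^2M\le3r^2M$. Since $\psi'(x_0)=0$, we have $\psi(x_0+t)\ge M(1-t^2/\delta^2)$ with $\delta=4/(5r)$.

Let $\Delta(x)=\max\{0,1-|x-x_0|/\delta\}$. The product $\Delta\psi$ is nonnegative, and at least one half of the support of $\Delta$ lies in $[-1,1]$. Furthermore, $\Delta$ is an average of the functions $e^{i\xi(x-x_0)}$ against a probability density in $\xi$, namely the Fej\'er kernel. By~\eqref{eq:inteq},
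\[
|\mu|M\ge\int\Delta\psi\,dw\ge\frac M\pi\int_0^\delta\Big(1-\frac t\delta\Big)\Big(1-\frac{t^2}{\delta^2}\Big)dt=\frac{5\delta M}{12\pi}=\frac{M}{3\pi r}.
\]
Since $z\le\sqrt3\,r/2$, formula~\eqref{eq:eta} gives $2\eta(r)\ge(\log3-1)r$. Using $e^t\ge et$, we get $r\le4e^{2\eta(r)}$. Therefore $|\mu|^{-2}\le9\pi^2r^2\le36\pi^2re^{2\eta(r)}$, which implies~\eqref{eq:goal}.

\paragraph{Step 5: The case $a>2q$; a bound on $a$.} Write $a=\nu^2+q^2/\nu^2$ with $\nu>z$, and put $s=q/\nu^2<1$. Then
\[
V(\theta):=a-2q\cos2\theta=\nu^2|1-se^{2i\theta}|^2>0.
\]
Introduce the Pr\"ufer angle $\chi$ by $(\Theta,-\Theta'/\sqrt V)=\varrho\,(\cos\chi,\sin\chi)$, with $\varrho>0$ and $\chi(0)=0$. It satisfies
\[
\chi'=\sqrt V-\frac{V'}{4V}\sin2\chi.
\]
The angle increases through each of the $k$ zeros of $\Theta$, so $\chi(\pi)=k\pi$. We have $\sqrt V\ge\nu(1-s\cos2\theta)$, and the total variation of $\log V$ on $[0,\pi]$ is $4\log\frac{1+s}{1-s}$. Hence
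\[
r\pi\ge k\pi\ge\nu\pi-\log\frac{1+s}{1-s}.
\]
If $\nu>r$, then $s\le\sigma\le3/4$, and by convexity the logarithm is at most $\frac43s\log7\le\pi\sigma$. In every case, then,
\[
\nu\le N:=r+\sigma,\qquad a\le A:=N^2+q^2/N^2.
\]
On $[0,\pi/2]$ the function $V$ increases, so $\Theta^2+\Theta'^2/V$ does not increase. This gives
\begin{equation}\label{eq:initial}
|\Theta(\pi/2)|\le1,\qquad|\Theta'(\pi/2)|\le\sqrt{A+2q}.
\end{equation}

\paragraph{Step 6: Growth on the imaginary axis.} Now let $y(u)=\Theta(\pi/2+iu)=\psi(-i\sinh u)$. By~\eqref{eq:inteq}, Laplace's method and $\psi(1)=1$,
\begin{equation}\label{eq:laplace}
\mu\,y(u)\sim\frac{e^{c\sinh u}}{\sqrt{2\pi c\sinh u}},\qquad u\to\infty.
\end{equation}
On the other hand, $y''=(a+2q\cosh2u)y$. This equation has no turning point, so a Liouville--Green estimate (see~\cite[Chapter 6]{olver}) loses only a constant. We give the estimate directly. Put
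\[
p(u)=\sqrt{A+2q\cosh2u}=\sqrt{m^2+c^2\cosh^2u},\qquad m=N-q/N,\qquad p_0=p(0)=N+q/N.
\]
Let $Y''=p^2Y$ with $Y(0)=1$ and $Y'(0)=p_0$. By~\eqref{eq:initial},
\[
|y(u)|\le1+p_0u+\int_0^u(u-v)\,p(v)^2|y(v)|\,dv,
\]
and $Y$ satisfies the corresponding equality. Iterating gives $|y|\le Y$ for $u\ge0$.

The function $\rho=p'/p$ increases from $0$ to $1$, because $\rho'=4q(A\cosh2u+2q)/p^4$. Define $Z=p^{-1/2}(Y'+(p+\rho/2)Y)$. Since $Y$ and $Y'$ are positive, $Z\ge p^{1/2}Y$. Differentiating, we find
\[
Z'=pZ+p^{-1/2}\Big(\frac{\rho'}2-\frac{\rho^2}4\Big)Y\le\Big(p+\frac{\rho'}{2p_0}\Big)Z,\qquad Z(0)=2\sqrt{p_0}.
\]
Consequently,
\[
|y(u)|\le2\sqrt{\frac{p_0}{p(u)}}\,\exp\Big(c\sinh u+B+\frac1{2p_0}\Big),\qquad B:=\int_0^\infty\big(p(v)-c\cosh v\big)\,dv.
\]
Comparing this with~\eqref{eq:laplace} and using $p(u)\ge c\sinh u$, we conclude that
\begin{equation}\label{eq:mu}
|\mu|^{-2}\le8\pi\,p_0\,e^{1/p_0}\,e^{2B}.
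\end{equation}

\paragraph{Step 7: The exponent.} We claim that
\[
B=\int_0^\infty\Big(\sqrt{m^2+c^2\cosh^2u}-c\cosh u\Big)du=\int_0^\infty\sqrt{\max\{0,m^2-c^2\sinh^2v\}}\;dv.
\]
Regard both integrals as functions of $m\ge0$. They are continuous and vanish at $m=0$. The substitutions $\sinh u=\tan\zeta$ and $c\sinh v=m\cos\zeta$ show that both have the derivative $m\int_0^{\pi/2}(c^2+m^2\cos^2\zeta)^{-1/2}d\zeta$. This proves the claim. Next,
\[
m^2-c^2\sinh^2v=(N^2-qe^{2v})(1-qN^{-2}e^{-2v}),
\]
and the second factor lies in $(0,1)$. Dropping that factor and substituting $t=ze^v$, we obtain $B\le\eta(N)$ from~\eqref{eq:eta}. Since $N\le7r/4$ and $z=r\sqrt\sigma$,
\[
\eta(N)-\eta(r)\le\sigma\arccosh(N/z)\le\sigma\log\frac{7}{2\sqrt\sigma}\le1.05.
\]
The last inequality holds because its left side increases on $(0,3/4]$. Finally, $1\le p_0\le r+\sigma+\sigma r\le5r/2$, and $te^{1/t}$ increases for $t\ge1$. So $p_0e^{1/p_0}\le\frac52re^{2/5}$, and~\eqref{eq:mu} becomes
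\[
|\mu|^{-2}\le20\pi e^{5/2}\,r\,e^{2\eta(r)}\le800\,r\,e^{2\eta(r)}.
\]
This establishes~\eqref{eq:goal} in both cases. By Step 2, $\gamma_r(c)\le2400\,\tau_r(g_c)$. \qed

\end{document}
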